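# Stake Times Time: The Exact Bribery Resistance of Alerting Protocols Against a Rushing Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

An alerting protocol rewards $n$ staked nodes for reporting an external event to a smart contract, while an adversary tries to buy their silence. Mouallem, Breidenbach, Eyal and Juels gave three protocols that force a bribe quadratic in $n$. They need, respectively, lockstep timing, trusted hardware at every node, and linear latency. We show that a cost of this kind is unavoidable against a *rushing* adversary, who cannot censor a transaction but can notice it and have others included alongside it.

Consider $T$-round protocols that take a stake $\lambda$ from each node, have no other funds, and never slash a node that alerts as prescribed. Suppose that $h$ nodes have an ideal private channel to the contract, our model of trusted hardware, and that the others hold only keys that they can prove to the adversary. The best possible bribery resistance, measured as the expected bribe per suppressed alert in the cheapest Nash equilibrium, is exactly
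$$\lambda(n-1)\cdot\min\{n,\;T-1+h\}.$$
The upper bound allows secret contract state and encrypted or anonymous transactions. The adversary only needs to learn, in each round, whether some node without a private channel sent anything. Against nodes of bounded circuit size, a polynomial-size adversary makes silence an approximate equilibrium. For public contracts with fully visible transactions, a second adversary, not necessarily efficient, makes silence the outcome of *every* Nash equilibrium, at an equilibrium cost arbitrarily close to the same bound.

## 1 Introduction

Smart contracts hold funds whose fate depends on events that the contracts cannot observe. They rely on staked nodes to report these events, and they are only as secure as the nodes' silence is expensive. The Chainlink 2.0 whitepaper [2] argued that this price can far exceed the total stake. If any one of $n$ nodes can win the stakes of all the others by alerting, a briber has to outbid the same prize $n$ times.

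Mouallem et al. [1] formalized this idea. With a stake of $\lambda$ per node, they proved that bribery resistance is at most $\lambda n^2$, and they reached this order with three protocols. The first assumes that transactions arrive after an exact delay. The second gives every node trusted hardware. The third lets the nodes act one at a time, over $n$ slots. Their upper bound does not depend on latency or trust. It therefore leaves open whether a better reward rule, or stronger cryptography, could give quadratic resistance in constant time on an ordinary chain. Earlier work (§2) does not settle this.

We settle it for a rushing adversary (§3), the usual worst-case reading of bounded network delay. She cannot keep a message out of its round, but she can react to it within that round. We call a node *sealed* if it has an ideal private channel to the contract, and *open* if it uses the network and holds only provable keys. The adversary commits to her strategy. Nodes give her no collateral and never lose the ability to alert.

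**Main Theorem.** *Against a rushing adversary, the largest bribery resistance of a $T$-round alerting protocol with $n$ nodes, $h$ of them sealed and the rest open, is*
$$\lambda(n-1)\cdot\min\{n,\;T-1+h\}.$$
*Protocols and resistance are as in Definitions 1 and 2. In particular, the stakes are the only funds, and a node that alerts as prescribed keeps its stake.*

Each multiple of the prize $\lambda(n-1)$ thus costs one more round or one more sealed node. Quadratic resistance requires $T+h=\Omega(n)$. With constant latency and no sealed nodes, resistance is within a constant factor of the total stake at best. Table 1 compares the bounds.

| Result | Rounds | Sealed nodes | Bribe cost |
|---|---|---|---|
| Lockstep and trusted-hardware protocols [1] | $O(1)$ | $n$ | $\lambda n(n-1)$ |
| Sequential protocol [1, 2] | $n$ | $0$ | $\lambda n(n-1)/2$ |
| Upper bound of [1] | any | any | at most $\lambda n^2$ |
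| **Optimum (this work)** | $T$ | $h$ | $\lambda(n-1)\min\{n,T-1+h\}$ |

*Table 1: Bribery resistance, latency and trust. Lockstep timing and trusted hardware both serve to seal a node.*

We start with a one-round example (§4) and then prove the upper bound (§5). The difficulty is that the adversary may be unable to read a deviating message, identify its sender, or evaluate the contract. Her answer is to have the other nodes imitate plausible deviators, so that the real deviator becomes one of many interchangeable claimants to a single prize. One prize per round, paid to the likeliest deviator, then suffices. A minimax argument turns this into one adversary who works against all deviations of a given circuit size. She is non-uniform, and her size is polynomial in theirs.

A simple protocol meets the bound exactly (§6). Without sealed nodes it reaches $\lambda n(n-1)$ in $n+1$ rounds, twice the resistance of the sequential protocol.

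The attack of §5 makes silence one equilibrium, so a designer might hope that the nodes coordinate on another. We rule this out for public contracts whose pending transactions are fully visible (§7). There, an adversary with unrestricted computation makes silence the only equilibrium outcome. The same proof shows that any play of any public $T$-round contract holding $W$ tokens can be bought for slightly more than $TW$.

Our contributions are thus (1) an upper bound on resistance in terms of latency and trust, with an efficient attack; (2) a protocol that matches it for all $n$, $T$ and $h$; and (3) an attack on public contracts that succeeds in every equilibrium.

## 2 Related Work

The closest work is [1]. Its Appendix B sketches an $O(n\log n)$ attack on the equal-sharing reward rule when nodes can reveal their actions early. That attack already dilutes a deviator's reward by letting other nodes alert, and it needs no control over delays. It concerns one reward rule, whereas our bound concerns all protocols. Our protocol combines the equal sharing of [1] with the exclusive time slots of [1, 2].

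Berger et al. [4] obtain a product of budget and time in a different game. There an attacker bribes block proposers, and censoring a transaction for $T$ rounds costs $T$ times the defender's budget. Our adversary censors nothing. Garimidi et al. [5] show by example that on-chain auctions need hiding as well as censorship resistance. Kelkar et al. [6] prove limits on whistleblowing when colluders can penalize defectors, and Zhang et al. [7] study bribery contracts backed by the participants' deposits. Our adversary makes only nonnegative payments, as in the $k$-implementation of Monderer and Tennenholtz [9].

Our proofs borrow several ideas. The literature on receipt-free voting [8] observed that encryption does not protect a party who can prove what it encrypted. Computational equilibria enforced by punishment appear in Dodis et al. [10]. Answering a distribution of deviations with a play built from those deviations is the method of Hart and Schmeidler [11]. Composing deviations, in place of finding a fixed point, is used by Zhang et al. [12]. Sparsifying a minimax strategy by sampling is due to Lipton and Young [13] and Althöfer [14]. In §7 we punish the latest deviator, as in Abreu [15], and remove unwanted equilibria by ranking the players, as in Segal [16] and Winter [17].

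## 3 Model

We describe the participants and the network (§3.1), and then protocols and their resistance (§3.2). All message sets and probability spaces are finite, all interactions have bounded length, and local computation takes no time.

### 3.1 Participants and Communication

There are a set $\mathcal N$ of $n\ge2$ nodes, a contract and an adversary. Each node stakes $\lambda>0$. We write
$$W=\lambda n,\qquad P=\lambda(n-1)$$
for the total stake and for the *prize*, the largest profit a node can make. With $a^+=\max\{a,0\}$, any nonnegative numbers $a_i$ with sum at most $W$ satisfy
$$\sum_i(a_i-\lambda)^+\le P. \tag{1}$$
Indeed, if $k\ge1$ terms are positive, their sum is at most $W-k\lambda$.

**The contract** is an arbitrary randomized machine, which may keep secret state. It includes every service that the protocol trusts, such as a setup, a random beacon or a decryption committee. It first publishes parameters and gives each node a key, possibly empty.

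In each of $T\ge1$ rounds, the contract takes one message from each node and publishes an output. Messages lie in a set $M$ that contains the empty message $\bot$. The output need not reveal the messages or their senders, so transactions may be encrypted or anonymous.

At the end, the contract announces whether an alert is raised. It pays each node $u_i\ge0$, where $\sum_i u_i\le W$. If there is no alert, it returns the stakes, so $u_i=\lambda$ for all $i$.

**Nodes** are of two kinds. The $h$ *sealed* nodes may hold arbitrary secrets and receive private outputs, and they send their messages directly to the contract. This idealizes what lockstep timing and trusted hardware provide in [1].

The remaining nodes are *open*. An open node receives nothing private from the contract except its key. The key is *provable*: an efficient test, given the public parameters, accepts this key and no other. Discrete-logarithm keys and key shares with public verification keys are examples. Authentication is ideal and separate from these keys, so nobody can send a message in a node's name without its signature.

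**A round** has three phases.

1. *Posting.* The open nodes simultaneously choose messages $p_i\in M$. Node $i$ *posts* if $p_i\ne\bot$. The adversary learns at least whether some node posted.
2. *Late phase.* The adversary communicates with the nodes off-chain. She may repeatedly send *requests* in $M$ to open nodes, who simultaneously sign or refuse them. For each open node $i$ she then selects $y_i$, either $\bot$ or a request that $i$ signed in this round.
3. *Delivery.* The contract receives $p_i\oplus y_i$ from each open node. At the same time, it receives a message from each sealed node, unseen by anyone else.

Here $\oplus$ is any fixed, efficient rule for merging messages that has $\bot$ as its neutral element.

A post is a transaction sent early enough that its inclusion is guaranteed. A signed request is one that arrives on time only with the adversary's help. This is the *rushing* adversary of synchronous models such as [3]. Appendix A relates rounds to bounded delays.

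**The adversary** commits to a randomized strategy, which the nodes know. Her coins are private. At the end she pays bribes $\beta_i\ge0$, and node $i$ maximizes the expectation of $u_i+\beta_i$. Nodes may talk to each other, but they make no side payments or binding promises.

A strategy profile is an *$\varepsilon$-equilibrium* if no node gains more than $\varepsilon$ by changing its own strategy. A Nash equilibrium is the case $\varepsilon=0$.

### 3.2 Alerting Protocols and Bribery Resistance

A *program* computes a node's next message from its key, its coins and the outputs so far. A protocol prescribes one program for when nothing has happened and another for when an alert is needed. We consider the case where an alert is needed, and the nodes and the adversary know the evidence. The contract learns of the event only through messages.

**Definition 1 (Alerting protocol).** *An alerting protocol consists of a contract and, for each node, an efficient* quiet *program and an efficient* alerting *program. The following hold in every execution.*

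- Correctness. *If all messages come from the quiet programs, no alert is raised. If all come from the alerting programs, an alert is raised.*
- Safety. *If the messages of node $i$ come from its alerting program, then $u_i\ge\lambda$, whatever the other nodes send.*

The reward rules of all three protocols in [1] have these properties.

**Definition 2 (Bribery resistance).** *The bribery resistance of a protocol is the largest $\sigma$ such that, for every adversary and every Nash equilibrium of the nodes,*
$$\mathbb E\Big[\sum_i\beta_i\Big]\ \ge\ \sigma\cdot\Pr[\text{no alert}].$$

Thus an adversary who gains at most $\sigma$ from silence cannot profit. This is the inequality proved for the simultaneous game in [1, Claim 4]. The attack of §5 respects its budget in every execution, so it also applies when resistance is defined by a cap on the budget.

## 4 Equal-Sharing Protocol Example

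Take one round, no sealed nodes, and the reward rule of the simultaneous game in [1]: the nodes that alert split $W$ equally.

The adversary offers each node $\eta>0$, payable if no alert is raised. If somebody posts, she asks all the nodes to sign alerts and delivers them. A node that breaks the silence then shares with everyone and ends with $\lambda$, whereas silence earns $\lambda+\eta$. Silence is therefore an equilibrium, at the arbitrarily small cost $n\eta$.

Encrypting the alert does not help, since she never reads it. Requiring a commitment from every node does not help either. She prepares the commitments herself and delivers them once all are signed, so any post still signals a deviation.

This argument is specific to the first round, when every node can still protect its stake. Later the stakes may already be forfeit, and the contract may award them by any rule at all. We show next that every such rule costs the adversary at most $P$ per round.

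## 5 Maximum Bribery Resistance

We describe the attack and state its guarantee (§5.1). We then construct the response to a deviation (§5.2), bound what a deviation gains in one round (§5.3), and complete the proof (§5.4). We assume that some node is open. Corollary 2 also covers $h=n$.

### 5.1 The Attack

Fix a bonus $\eta\ge0$. For each round $t\ge2$, the attack uses an open node $j_t$ and a program $R^t_j$ for each open node $j$. Both are defined in §5.2. For $t=1$, the programs $R^1_j$ are the alerting programs.

1. Before round 1, the adversary asks each open node for its key and tests it. To a node whose key is missing or wrong, she only ever sends the request $\bot$.
2. She runs the quiet programs of the open nodes herself. In each late phase, she first requests from every open node the next message of its quiet program. If nobody posted, everybody signed, and all keys were correct, she selects these messages for delivery.
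3. Otherwise she discards the signatures and announces a *release*, which ends step 2 for good. Let $t$ be the current round. Beginning with a second request in round $t$, she requests from each open node $j$ the messages of $R^t_j$. She selects every such request that is signed.
4. At the end of the late phase of round 1, she tells the sealed nodes which program to run throughout. It is the alerting program if she has announced a release, and the quiet program otherwise.
5. She pays only if there was no release and no alert. In that case each sealed node gets $P$, each open node gets $\eta$, and for each $t=2,\dots,T$ node $j_t$ gets a further $P$. She keeps the nodes $j_t$ secret until then.

An open node *obeys* if it hands over its key, never posts, and signs every request. A sealed node obeys if it runs the program it is told to run. Obedient nodes do not talk or listen to other nodes. The *quiet execution* is the random execution in which all nodes obey. By Correctness it raises no alert. Apart from the payments, its distribution does not depend on the choice of $j_t$ and $R^t_j$.

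A *deviation* is a pair $e=(i,D)$ of an open node and a deterministic strategy for it. Feed $D$ the view of node $i$ in the quiet execution. We say that $e$ *breaks at $t$* if $t$ is the first round in which $D$ posts or refuses a request. Withholding the correct key counts as breaking at $1$. Let $b(e)$ be the probability that $e$ breaks at some round.

Write $U_i(D)$ for the expected utility of node $i$ when it plays $D$ and all other nodes obey.

**Theorem 1.** *Fix an alerting protocol with $T$ rounds and $h<n$ sealed nodes, a finite nonempty set $\mathcal D$ of deviations, $\varepsilon>0$ and $\eta\ge0$. There is an adversary of the above form with the following properties.*

1. *She pays at most $(T-1+h)P+n\eta$ in every execution. If all nodes obey, no alert is raised.*
2. *If the other nodes obey, no sealed node gains by disobeying, and every $e=(i,D)\in\mathcal D$ satisfies*
$$U_i(D)\le U_i(\mathrm{obey})+\varepsilon-\eta\, b(e).$$
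3. *She runs the nodes' programs, and she stores and simulates $\mathrm{poly}(T,P/\varepsilon,\log|\mathcal D|)$ strategies from $\mathcal D$. She never runs the contract. Of the posts, she uses only one bit per round: whether there was any.*

### 5.2 Imitating the Deviator

Fix $t\ge2$. Let $X_t$ consist of the following parts of the quiet execution: the parameters, the open nodes' keys, the outputs before round $t$, and the requests up to and including round $t$. If there is no release before round $t$, the adversary knows $X_t$ in that round.

The value $x$ of $X_t$ determines whether a deviation $e$ breaks at $t$. We write $a(e,x)\in\{0,1\}$ for the indicator of this event.

Suppose that $e=(j,D)$ breaks at $t$, and let $R$ be a deterministic program for node $j$ in rounds $t,\dots,T$. We define a new program $D[R]$. It uses $x$ to bring $D$ to the moment of the release. It then plays the adversary's part towards $D$, taking its requests from $R$ and passing on the contract's outputs. In each round it outputs $p\oplus y$. Here $p$ is the post of $D$, and $y$ is the message of $R$ if $D$ signs it and $\bot$ otherwise.

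By construction:

> (∗) Suppose that node $j$ plays $D$ and breaks at $t$, the other nodes obey, and the release uses $R$ for node $j$. Then the contract receives from node $j$ exactly the messages of $D[R]$.

Now let $L$ be a list of deviations. For each open node $j$, let $D_1,\dots,D_{N_j}$ be the strategies of the entries of $L$ that belong to $j$ and break at $t$, in list order. Define
$$R_j(L,x)=D_{N_j}\big[\cdots D_2[D_1[R^\bot]]\cdots\big],$$
where $R^\bot$ always outputs $\bot$. Let $R(L,x)$ be the vector of these programs. Let $J(L,x)$ be the open node with the largest $N_j$, breaking ties by index.

The adversary will choose a list $L_t$ in advance and set
$$R^t_j=R_j(L_t,X_t),\qquad j_t=J(L_t,X_t).$$

Write $L\Vert e$ for $L$ with $e$ appended. By (∗), a real deviation $e$ that breaks at $t$ makes the contract receive the messages of $R(L_t\Vert e,X_t)$. A real deviator is therefore just one more entry of the list. This is why the adversary need not know who deviated or how.

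### 5.3 One Prize per Round

Let $R$ be a vector of programs for the open nodes. Consider the execution that is quiet before round $t$, after which the open nodes' messages come from $R$ and the sealed nodes continue their quiet programs. In this execution, set
$$g_j(x,R)=\mathbb E\big[(u_j-\lambda)^+\mid X_t=x\big].$$
The expectation averages over all hidden state, and the adversary never computes it. By (1),
$$g_j(x,R)\ge0,\qquad \sum_j g_j(x,R)\le P. \tag{2}$$

For a list $L$ and a deviation $e=(i,D)$, define
$$\Phi_t(L,e)=\mathbb E\Big[a(e,X_t)\Big(g_i\big(X_t,R(L\Vert e,X_t)\big)-P\cdot\mathbf 1\{J(L,X_t)=i\}\Big)\Big].$$
This compares what $e$ wins by breaking at $t$ with the bribe for round $t$ that it gives up. It lies in $[-P,P]$.

**Lemma 1.** *Let $\mu$ be any distribution on $\mathcal D$. Draw $e_1,\dots,e_r,e$ independently from $\mu$, and let $L=(e_1,\dots,e_r)$. Then*
$$\mathbb E\,\Phi_t(L,e)\le \frac{2P}{\sqrt r}.$$

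*Proof.* We prove the bound for each value $x$ of $X_t$. Label a deviation by its node if it breaks at $t$, and by $0$ otherwise. For an open node $j$, let $w_j$ be the probability of label $j$ under $\mu$. Let $j^*$ maximize $w_j$, and put $w^*=w_{j^*}$.

Let $N_j$ and $N'_j$ count the label $j$ in $L$ and in $L\Vert e$. Put $\delta=\max_j|N_j/r-w_j|$. Then
$$\mathbb E\,\delta\le\Big(\sum_j\operatorname{Var}(N_j/r)\Big)^{1/2}\le\Big(\sum_j \frac{w_j}{r}\Big)^{1/2}\le \frac1{\sqrt r}. \tag{3}$$
The same bound holds with $N'_j/(r+1)$ in place of $N_j/r$.

*The winnings.* Condition on the sequence of all $r+1$ labels. The entries remain independent, and those with label $j$ have the distribution $\mu$ conditioned on that label. The program $R_j(L\Vert e,x)$ is built from these entries alone. Hence the conditional distribution of $R(L\Vert e,x)$ depends only on the counts $N'=(N'_j)_j$.

We may therefore write $\gamma_j(N')$ for the conditional expectation of $g_j(x,R(L\Vert e,x))$ given the labels. By (2), these numbers are nonnegative and sum to at most $P$.

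Given $N'$, the last entry has label $j$ with probability $N'_j/(r+1)$, by symmetry. With $i$ denoting the node of $e$, we get
$$
\begin{aligned}
\mathbb E\big[a(e,x)\,g_i(x,R(L\Vert e,x))\big]
&=\mathbb E\sum_j\frac{N'_j}{r+1}\,\gamma_j(N')\\
&\le P\cdot\mathbb E\max_j\frac{N'_j}{r+1}
\ \le\ P\Big(w^*+\frac1{\sqrt r}\Big).
\end{aligned}
$$

*The bribe.* Let $J=J(L,x)$. Then $w_J\ge N_J/r-\delta\ge N_{j^*}/r-\delta$. Since $e$ is independent of $L$, inequality (3) gives
$$\mathbb E\big[a(e,x)\,\mathbf 1\{J=i\}\big]=\mathbb E\,w_J\ge w^*-\frac1{\sqrt r}.$$

Subtracting $P$ times the second bound from the first proves the lemma. ∎

In Lemma 1 the list depends on the distribution of the deviation. We now remove this dependence.

**Lemma 2.** *Let $r=\lceil16T^2P^2/\varepsilon^2\rceil$ and $K=\lceil 8T^2P^2\varepsilon^{-2}\ln(2|\mathcal D|)\rceil$. For each $t\ge2$ there are lists $L^1,\dots,L^K\in\mathcal D^r$ such that every $e\in\mathcal D$ satisfies*
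$$\frac1K\sum_{k=1}^K\Phi_t(L^k,e)\le\frac\varepsilon T.$$

*Proof.* Consider the finite zero-sum game in which a minimizer picks $L\in\mathcal D^r$, a maximizer picks $e\in\mathcal D$, and the payoff is $\Phi_t(L,e)$. By Lemma 1, every mixed strategy of the maximizer has a reply with payoff at most $2P/\sqrt r\le\varepsilon/(2T)$. By the minimax theorem, a single distribution $\nu$ on lists has expected payoff at most $\varepsilon/(2T)$ against every $e$.

Draw $K$ lists independently from $\nu$. For a fixed $e$, Hoeffding's inequality bounds the probability that their average payoff exceeds $\varepsilon/T$ by
$$\exp\Big(-\frac{K\varepsilon^2}{8T^2P^2}\Big)\le\frac1{2|\mathcal D|}.$$
By a union bound, some draw works for all $e$. ∎

### 5.4 Equilibrium Analysis

*Proof of Theorem 1.* For each $t\ge2$, the adversary stores the lists of Lemma 2 and secretly picks one of them uniformly as $L_t$. Properties 1 and 3 follow from the construction. We prove property 2.

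An obedient sealed node receives $\lambda+P=W$. If it disobeys and no alert is raised, it receives at most the same amount. If an alert is raised, it receives at most $W$ and no bribe.

Now let $e=(i,D)\in\mathcal D$. Couple the execution in which $i$ plays $D$ with the quiet execution, so that they agree until $e$ breaks. In the quiet execution, node $i$ receives
$$\lambda+\eta+P\sum_{t=2}^T\mathbf 1\{j_t=i\}.$$
We distinguish three cases.

1. **$e$ never breaks.** The two utilities are equal.
2. **$e$ breaks at $1$.** The messages of every other node then come from its alerting program. By Safety each of them receives at least $\lambda$, so $u_i\le\lambda$. No bribe is paid, so node $i$ loses at least $\eta$.
3. **$e$ breaks at $t\ge2$.** No bribe is paid. By (∗), given $X_t$ and $L_t$, the expected utility of node $i$ is at most $\lambda+g_i(X_t,R(L_t\Vert e,X_t))$. Obeying would give at least $\lambda+\eta+P\cdot\mathbf 1\{J(L_t,X_t)=i\}$.

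The list $L_t$ is independent of $X_t$. Summing over the cases and applying Lemma 2 gives
$$U_i(D)-U_i(\mathrm{obey})\le\sum_{t=2}^T\mathbb E\,\Phi_t(L_t,e)-\eta\,b(e)\le\varepsilon-\eta\,b(e).\qquad∎$$

**Corollary 1 (Efficient attack).** *Fix an alerting protocol with $h<n$, a size bound $s$ and $\varepsilon>0$. There is an adversary with budget $(T-1+h)P$ under whom obedience raises no alert, and no node gains more than $\varepsilon$ by switching to a randomized strategy of circuit size at most $s$. Her circuit size is polynomial in $n$, $T$, $s$, $\lambda/\varepsilon$ and the sizes of the nodes' programs, the key test and the merging rule.*

*Proof.* Apply Theorem 1 with $\eta=0$ and with $\mathcal D$ the set of all deviations of size at most $s$. Then $\log|\mathcal D|=O(s\log s+\log n)$. A randomized circuit is a mixture of deterministic circuits of no greater size. ∎

In particular, the attack does not need to break any cryptography that the protocol uses.

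**Corollary 2 (Maximum bribery resistance).** *Every alerting protocol with $T$ rounds and $h$ sealed nodes has bribery resistance at most $P\cdot\min\{n,T-1+h\}$.*

*Proof.* Suppose that the adversary simply pays each node $P$ if no alert is raised. Running the quiet programs gives each node $W$, and no outcome gives more. This is an equilibrium, so the resistance is at most $nP$. This settles the case $h=n$.

For $h<n$, fix $\eta>0$ and let $\mathcal D$ contain all deviations against the attack of §5.1. This set is finite, and neither it nor the numbers $b(e)$ depend on the lists. Choose $\varepsilon>0$ smaller than every positive value of $\eta\,b(e)$, and apply Theorem 1.

A deviation with $b(e)>0$ then loses utility, and one with $b(e)=0$ changes nothing. Hence obedience is a Nash equilibrium. It raises no alert and costs at most $(T-1+h)P+n\eta$. Let $\eta$ tend to $0$. ∎

## 6 An Optimal Alerting Protocol

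We describe a protocol (§6.1) and show that it meets the bound of Corollary 2 (§6.2).

### 6.1 Protocol Overview

Let $k=\min\{n,T-1+h\}$. Assign $k-h$ distinct open nodes to the rounds $2,\dots,k-h+1$, one node per round. A message is either an alert with valid evidence or $\bot$. The contract acts as follows and publishes, after each round, whether it has settled.

1. If some nodes alert in round 1, it raises the alert and settles by splitting $W$ equally among them.
2. If it has not settled before round $t\ge2$, and the node assigned to round $t$ alerts in that round, it raises the alert and settles by paying that node $W$. It ignores all other messages.
3. If it has not settled after round $T$, it returns the stakes.

The quiet program sends nothing. The alerting program alerts in round 1. Correctness is immediate. Safety holds because a node that alerts in round 1 receives at least $W/n=\lambda$.

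The first round gives every node a chance to protect its stake. After it, the contract may offer the whole prize in every slot. The sequential protocol of [1] offers only the stakes of earlier slots, which accounts for its factor of one half. Our protocol pays for this with $n$ transactions when an alert is needed. It uses none otherwise.

### 6.2 Equilibrium Analysis

**Theorem 2.** *In this protocol, for every adversary, even one who sees all posts and their senders, and for every $\varepsilon\ge0$, every $\varepsilon$-equilibrium satisfies*
$$\mathbb E\Big[\sum_i\beta_i\Big]\ge k\big(P\cdot\Pr[\text{no alert}]-\varepsilon\big).$$

*Proof.* For each of the $k$ sealed or assigned nodes $i$, we give an alternative strategy. We run it with the same coins as the equilibrium, and denote by $u'_i$ what the contract then pays node $i$. We claim that in every execution
$$u'_i\ge u_i+P\cdot\mathbf 1\{\text{the equilibrium execution raises no alert}\}. \tag{4}$$

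1. **Node $i$ is sealed.** It follows its strategy, except that its first message is an alert. This does not affect the other messages of round 1. If $i$ would have alerted in round 1 anyway, nothing changes. If only other nodes would have, then $u_i=0$ and an alert is raised. If nobody would have, then $u'_i=W$.
2. **Node $i$ is assigned to round $t$.** It follows its strategy before round $t$. If the contract has settled by then, $u'_i=u_i$ and an alert has been raised. Otherwise it posts an alert and signs nothing, so $u'_i=W$.

We always have $u_i\le W$, and $u_i=\lambda=W-P$ when no alert is raised. This proves (4).

Bribes are nonnegative, so the alternative strategy earns at least $\mathbb E\,u'_i$. The equilibrium condition gives $\mathbb E[u_i+\beta_i]\ge\mathbb E\,u'_i-\varepsilon$. By (4),
$$\mathbb E\,\beta_i\ge P\cdot\Pr[\text{no alert}]-\varepsilon.$$
Summing over the $k$ nodes completes the proof. ∎

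Theorem 2 with $\varepsilon=0$ and Corollary 2 together prove the Main Theorem.

**Note 1 (Operator budget).** Suppose that an operator adds $c$ tokens, which are returned if there is no alert. Put $W=\lambda n+c$ and $P=W-\lambda$. Theorem 2 is unchanged. In Theorem 1, a node that breaks at round 1 now receives at most $\lambda+c$, so it suffices to add $c$ to each open node's bribe. The optimal resistance therefore lies between $kP$ and $kP+nc$.

## 7 Silence as the Only Equilibrium

The equilibrium of §5 need not be unique, and it relies on nodes signing requests after a release that never occurs. We now remove both weaknesses, for a narrower class of contracts and with a stronger adversary.

The *public history* consists of the parameters and the outputs so far. A contract is *public* if two conditions hold. First, given the entire past, the distribution of each round's output depends only on the public history and that round's messages. Second, the final public history determines the payments and the alert. A contract on an ordinary blockchain is public, even if it verifies commitments or zero-knowledge proofs.

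**Theorem 3.** *Consider a $T$-round alerting protocol with a public contract and no sealed nodes. Suppose that the adversary sees every post and its sender. For every $\eta>0$ there is an adversary, not necessarily efficient, such that in every Nash equilibrium, with probability one, no alert is raised and she pays at most*
$$P\cdot\min\{n,T-1\}+n\eta.$$
*She asks for no keys, and in every execution she pays at most $W\cdot\min\{n,T\}+n\eta$.*

The game is finite, so an equilibrium exists. We first bound what nodes can secure on their own (§7.1). We then define the adversary (§7.2) and analyze the equilibria (§7.3).

### 7.1 Security Levels

We define by backward induction the payment $v_i(z)$ that node $i$ can secure from a public history $z$, when the other nodes see its message before choosing theirs. For a final history, let $v_i(z)=u_i(z)$. For any other history and a message vector $m$, let $v_i(z,m)$ be the expectation of $v_i$ at the next history.

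Suppose that the messages $m_F$ of a set $F$ of nodes are already fixed. For $i\notin F$, put
$$s_i(z,m_F)=\max_{m_i}\ \min_{m_{\mathcal N\setminus(F\cup\{i\})}}v_i(z,m).$$
Let $v_i(z)$ be this value for $F=\emptyset$. All these numbers are nonnegative. We write $z_t$ for the public history before round $t$, and $z_{T+1}$ for the final one.

**Lemma 3.** *The security levels have the following properties.*

1. *$\sum_{i\notin F}s_i(z,m_F)\le W$. In particular, $\sum_i v_i(z)\le W$.*
2. *If $F\subseteq F'$, $i\notin F'$, and $m_{F'}$ extends $m_F$, then $s_i(z,m_F)\le s_i(z,m_{F'})$.*
3. *$v_i(z_1)=\lambda$ for every node $i$.*

*Proof.* For part 1, we use backward induction, starting from $\sum_i u_i\le W$. Extend $m_F$ to a vector $m^*$ by giving every $i\notin F$ its maximizing message. Then $s_i(z,m_F)\le v_i(z,m^*)$ for each such $i$. By the induction hypothesis, $\sum_i v_i(z,m^*)\le W$.

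Part 2 holds because fixing more messages shrinks the range of the minimum.

For part 3, let node $i$ run its alerting program. In each round, let the other nodes answer its message so as to minimize $v_i(z,m)$. Then $v_i(z_t)$ does not increase in expectation, so $\mathbb E[u_i\mid z_1]\le v_i(z_1)$. Safety gives $u_i\ge\lambda$, so $v_i(z_1)\ge\lambda$ for all $i$. Part 1 now forces equality. ∎

### 7.2 The Attack

The adversary samples keys from their joint distribution given the parameters, and runs the quiet programs on them. We call the resulting messages the *script*. Since the contract is public, delivering the script gives the same distribution of public histories as running the quiet programs on the true keys. It therefore raises no alert.

She maintains a *target* node, initially none, and announces every change of target. She divides each round into stages. During the round she maintains a set $F$ of *frozen* nodes, whose messages $m_F$ are fixed. She selects no request for a frozen node. Let $z$ be the current public history.

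- **Stage 0** is the posting phase. A node other than the target *disobeys* if it posts. The set $F$ consists of the target and the nodes that posted, and $m_i=p_i$ for $i\in F$.
- **In each later stage,** she chooses messages $x$ for the nodes outside $F$ and requests them. If there is no target, $x$ is given by the script. If the target is $d$, then $x$ minimizes $v_d(z,(m_F,x))$.
  - If everyone asked signs, she selects $x$ and the round ends. Each node $i\notin F$ receives a *credit* of $s_i(z,m_F)$.
  - Otherwise each node that refused *disobeys* and joins $F$ with $m_i=\bot$. She discards the signatures and begins another stage.

After any stage in which some nodes disobey, those nodes lose all their credits, and the one with the smallest index becomes the target. The target is thus always frozen. Every unsuccessful request stage enlarges $F$, so a round has at most $n+1$ request stages.

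At the end, a node without credits gets no bribe. A node whose largest credit is $C_i$ gets
$$\beta_i=(C_i-u_i)^++\eta,$$
so its utility is at least $C_i+\eta$.

### 7.3 Equilibrium Analysis

**Lemma 4.** *In every Nash equilibrium, the probability that some node disobeys is zero.*

*Proof.* Suppose otherwise. Order the pairs (round, stage) lexicographically, and let $(t,q)$ be the last pair at which some node disobeys with positive probability. Let $d$ be the smallest node that does so, and let $E$ be the event that $d$ disobeys at $(t,q)$.

On $E$, let $G$ be the set of nodes other than $d$ that are frozen after this stage, and put $S=s_d(z_t,m_G)$.

*The utility from disobeying.* Almost surely on $E$, no smaller node disobeys at $(t,q)$, and nobody disobeys later. So $d$ becomes the target and remains the target. It ends without credits, and its utility is $u_d$.

Let $m^\tau$ be the vector delivered in round $\tau$. In round $t$, the adversary completes $m_G$ and the message of $d$ so as to minimize the value of $d$. In each later round, only $d$ is frozen, and she again minimizes its value. Hence, almost surely on $E$,
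$$v_d(z_t,m^t)\le S,\qquad v_d(z_\tau,m^\tau)\le v_d(z_\tau)\quad\text{for }\tau>t.$$

The event $E$ is determined before the delivery in round $t$. Since the contract is public, for all $\tau\ge t$ we have
$$\mathbb E\big[v_d(z_{\tau+1})\mathbf 1_E\big]=\mathbb E\big[v_d(z_\tau,m^\tau)\mathbf 1_E\big].$$
Chaining these relations gives
$$\mathbb E[u_d\mathbf 1_E]\le\mathbb E[S\,\mathbf 1_E]. \tag{5}$$

*The utility from obeying.* Change the strategy of $d$ in one way: whenever it is about to disobey at $(t,q)$, it instead posts nothing and signs every request from that moment on. The node can do this, since it knows the stage and the target. Run both strategies with the same coins. Outside $E$, nothing changes.

On $E$, the other nodes act as before at $(t,q)$, because actions within a stage are simultaneous. So the frozen set after this stage is $G$, with the same messages. Whatever the others do afterwards, $d$ is never frozen, and the final frozen set of round $t$ contains $G$.

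By part 2 of Lemma 3, node $d$ receives a credit of at least $S$ in round $t$. It never loses this credit, so its utility on $E$ is at least $S+\eta$.

By (5), the change gains at least $\eta\Pr[E]>0$. This contradicts equilibrium. ∎

*Proof of Theorem 3.* By Lemma 4, in every equilibrium the script is delivered and nobody is frozen. So no alert is raised, $u_i=\lambda$, and the credits of node $i$ are $v_i(z_1),\dots,v_i(z_T)$. The adversary pays
$$n\eta+\sum_i\max_t\,\big(v_i(z_t)-\lambda\big)^+ .$$
Each of the $n$ maxima is at most $P$. Their sum is also at most $\sum_t\sum_i(v_i(z_t)-\lambda)^+$. In this double sum, round 1 contributes nothing, by part 3 of Lemma 3. Every other round contributes at most $P$, by part 1 and inequality (1). This proves the bound on the equilibrium cost.

In an arbitrary execution, a node with credits receives a bribe of at most $C_i+\eta\le W+\eta$. The credits of each round sum to at most $W$, so the numbers $C_i$ sum to at most $TW$. This proves the second bound. ∎

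Lemma 4 and the last paragraph use neither Correctness nor Safety, and they hold for any script. They therefore apply beyond alerting.

**Corollary 3 (Stake times time).** *Consider any public $T$-round contract that makes nonnegative payments totaling at most $W$ to $n$ open nodes, whose utilities are their payments plus their bribes. Fix any rule for choosing their messages from the public history, and any $\eta>0$. A rushing adversary with unrestricted computation, who sees all posts and their senders, can make the delivered messages follow this rule in every Nash equilibrium. She pays at most $TW+n\eta$ in every execution.*

## 8 Conclusion

Against a rushing adversary, the best bribery resistance of an alerting protocol is $\lambda(n-1)\min\{n,T-1+h\}$. A contract can make a briber pay for the same stakes many times, but only once for each round after the first and once for each sealed node. Within this model, the protocols of [1] lie at the two ends of an unavoidable tradeoff. Encryption and anonymity do not improve it, as long as nodes can prove their keys and the adversary can tell whether any of them posted.

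Two questions remain. Our efficient attack gives one equilibrium, and our attack with a unique equilibrium outcome need not be efficient. We do not know whether one attack can have both properties. We also do not determine the optimum when the adversary has only partial control over delays, or when posts are hard to distinguish from unrelated traffic.

## Appendix A. From Bounded Delay to Rounds

Our theorems are stated for rounds. This appendix explains why a round corresponds to the worst-case inclusion delay, even when blocks are much more frequent.

Let the alerting period consist of blocks $1,\dots,B$, and call the time just before block $b$ *interval $b$*. A transaction sent in interval $b$ lands in one of the blocks $b,\dots,b+\Delta$, where $1\le\Delta<B$. The adversary chooses the block and the order within it. Assume that her off-chain exchanges fit in one interval, and that no node is sealed.

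**The adversary can impose rounds.** She lets transactions land only in the blocks $t\Delta+1$, for $t=1,\dots,T$, where $T=\lfloor(B-1)/\Delta\rfloor$. Transactions sent in the intervals $(t-1)\Delta+1,\dots,t\Delta$ are the posts of round $t$, and none is delayed by more than $\Delta$. Transactions sent after interval $T\Delta$ are delayed past block $B$.

Interval $t\Delta+1$ is the late phase of round $t$. She orders each block by a fixed rule that does not distinguish posts from signed requests. Blocks $1,\dots,\Delta$ count as public parameters, and the blocks from one delivery until the next form the output of a round. A node knows no more when it posts than it would in the round model, so its deviations are among those considered in §5.

**The protocol can impose rounds.** The contract of §6 uses windows of $\Delta+1$ blocks and evaluates the alerts at the end of each window. An alert sent in the first interval of a window lands within that window. This is the only property of the network that Theorem 2 uses for open nodes, and it gives $\lfloor B/(\Delta+1)\rfloor$ rounds.

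In both directions the number of rounds is $\Theta(B/\Delta)$.
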